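# Universal Batch Learning of Finite Classes Under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch learning with log-loss when the hypothesis class $\Theta$ is finite and the data come from an arbitrary i.i.d. source on a finite alphabet. If the source belongs to $\Theta$, the min-max regret is exponentially small in the sample size $N$. Under misspecification the known upper bounds are of order $1/N$. We show that the misspecified regret is in fact of order $N^{-1/2}e^{-N\xi}$, where $\xi$ is the smallest Chernoff information between two hypotheses, and we determine the leading constant. The ratio between this regret and the conditional capacity of $\Theta$ is bounded, but it never tends to one. When the closest hypotheses are near each other, the ratio approaches $4/\pi$. We solve the symmetric Bernoulli pair in closed form, and give extensions to combined batch and online learning, supervised learning and general alphabets.

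## 1 Introduction

A batch learner observes $N-1$ samples and assigns a distribution to the next one. Its regret is its expected log-loss minus that of the best hypothesis in a class $\Theta$. In the stochastic setting the source belongs to $\Theta$, and the min-max regret is the conditional capacity $C_{c,N}(\Theta)$ [1]. In the misspecified setting the source ranges over a larger set $\Phi$. Following the online analysis of Feder and Polyanskiy [2], Vituri and Feder [3], [4] expressed the resulting regret $R_N^*(\Theta,\Phi)$ as a penalized conditional capacity, and argued that it stays close to $C_{c,N}(\Theta)$.

Finite classes are a severe test of this principle, because their capacity is exponentially small; see [5], [6] for the corresponding error probability and posterior entropy. The upper bound in [3] enlarges $\Theta$ by a divergence radius much greater than $1/N$, so it cannot fall below order $1/N$. Aggregation theory gives the bound $\log|\Theta|/N$ [7], [8], [9], and a recent high-probability version appears in [10]. That rate is optimal when the class may depend on $N$. Maximum likelihood has exponentially small regret for each fixed source, but its exponent degenerates near sources for which two hypotheses are tied.

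This paper asks what the min-max regret of a *fixed* finite class is, uniformly over all i.i.d. sources. We are not aware of an earlier treatment of this question. Our main contribution is an exact asymptotic formula, which implies

$$R_N^*(\Theta,\Phi)\asymp N^{-1/2}e^{-N\xi},\qquad 1<\liminf_N\frac{R_N^*(\Theta,\Phi)}{C_{c,N}(\Theta)}\le\limsup_N\frac{R_N^*(\Theta,\Phi)}{C_{c,N}(\Theta)}<\infty .$$

For close hypotheses the ratio approaches $4/\pi$, and the optimal transition between two hypotheses follows the square root of their likelihood ratio.

Tempering the likelihood is a familiar idea [11], [12], and the square root appears in the oracle inequality of Leung and Barron [13]. Here it emerges from a matching lower bound. The stochastic half of our formula is a standard computation in the manner of Bahadur and Rao [14]. The misspecified half is the new one.

Section 2 defines the problem and its limiting form. Section 3 derives the regret and the price of misspecification. Section 4 gives examples, Section 5 gives extensions, and Section 6 concludes.

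## 2 Problem Statement

### 2.1 Learning a finite class under misspecification

Let $\Phi$ be the set of all probability vectors on a finite alphabet. Let $\Theta\subset\Phi$ be a finite set of at least two strictly positive vectors. Put $n=N-1$. For $Y_1,\dots,Y_n$ drawn i.i.d. from $\phi$, define

$$R_N(\phi,Q)=E_\phi\, D\big(\phi\,\|\,Q(\cdot|Y^n)\big)-D(\phi\|\Theta),\qquad R_N^*(\Theta,\Phi)=\inf_Q\sup_{\phi\in\Phi}R_N(\phi,Q),$$

where $D(\phi\|\Theta)=\min_{\theta\in\Theta} D(\phi\|\theta)$. By [1] and [3, Theorem 1], $C_{c,N}(\Theta)=R_N^*(\Theta,\Theta)$.

Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. We write $x$ for the type (empirical distribution) of $Y^n$. There are polynomially many types, and each has probability $e^{-nD(x\|\phi)+O(\log n)}$, uniformly in $\phi$ [15].

### 2.2 Basic definitions

For distinct $\theta,\theta'\in\Theta$, let

$$\ell=\log\frac{\theta'}{\theta},\qquad T=\sum_{i=1}^n\ell(Y_i),\qquad \psi(s)=\log\sum_y\theta(y)e^{s\ell(y)},\qquad \phi_s=\theta e^{s\ell-\psi(s)} .$$

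The function $\psi$ is strictly convex and vanishes at $0$ and $1$. Let $s_*$ be its minimizer, and put $\phi_*=\phi_{s_*}$ and $V=\psi''(s_*)$. Under $\phi_*$, the variable $\ell$ has mean $0$ and variance $V$. For every $z\in\Phi$,

$$(1-s_*)D(z\|\theta)+s_*D(z\|\theta')=D(z\|\phi_*)-\psi(s_*).\tag{1}$$

The number $-\psi(s_*)$ is the Chernoff information of the pair. Let $\xi$ be its minimum over all pairs, call the minimizing pairs *critical*, and set

$$\varepsilon_n=e^{-n\xi}/\sqrt{2\pi n}.$$

Fix a critical pair. If the differences of the values of $\ell$ generate a lattice $h\mathbb Z$, let $\mu_n$ be $h$ times the counting measure on the coset containing the values of $T$. Otherwise let $\mu_n$ be Lebesgue measure and put $h=1$. We let $n\to\infty$ along a sequence on which, for every critical pair, $\mu_n$ converges vaguely to some $\mu$. Every sequence has such a subsequence.

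Let $\nu_n$ be $\sqrt{2\pi nV}$ times the law of $T$ under $\phi_*$. A change of measure gives

$$E_{\phi_s}G(T)=e^{-n\psi(s)}\,\frac{\varepsilon_n}{\sqrt V}\int e^{(s-s_*)t}G(t)\,d\nu_n(t).\tag{2}$$

This leads to a limiting problem. A *profile* is a measurable map $t\mapsto q_t\in\Phi$, representing the prediction made when $T=t$. Define

$$F_s(q)=\int e^{(s-s_*)t}\Big[D(\phi_s\|q_t)-D(\phi_s\|\{\theta,\theta'\})\Big]d\mu(t)+V\,1\{s=s_*\}.\tag{3}$$

We consider only profiles whose *costs* $F_0$ and $F_1$ are finite. Exchanging $\theta$ and $\theta'$ amounts to $t\mapsto-t$ and $s\mapsto1-s$.

The maximum likelihood profile $q^\circ$ equals $\theta$ for $t<0$ and $\theta'$ for $t\ge0$. For $s<s_*$,

$$F_s(q^\circ)=-\psi'(s)\int_{t\ge0}e^{(s-s_*)t}d\mu ,$$

which tends to $V$ as $s\to s_*$. Thus the last term in (3) makes $F_s(q^\circ)$ continuous on $[0,1]$. For a general profile,

$$F_s(q)=F_s(q^\circ)+\int e^{(s-s_*)t}g_s(t)\,d\mu,\qquad g_s(t)=E_{\phi_s}\log\frac{q_t^\circ}{q_t}\ge-c\,\|q_t-q_t^\circ\|,\tag{4}$$

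where $c$ depends only on the pair. Put $w(t)=\max(e^{-s_*t},e^{(1-s_*)t})$. Pinsker's inequality gives $\int w\|q-q^\circ\|^2d\mu\le2(F_0+F_1)$. Hence, for $A\ge0$,

$$\int_{|t|\ge A}e^{(s-s_*)t}\|q_t-q^\circ_t\|\,d\mu\le\Big(2(F_0+F_1)\int_{|t|\ge A}\frac{e^{2(s-s_*)t}}{w(t)}\,d\mu\Big)^{1/2}.\tag{5}$$

The last integrand decays exponentially when $s\in J:=\big(\frac{s_*}2,\frac{1+s_*}2\big)$, so $F_s$ is well defined on $J$. We call $q$ *admissible* if $F_s(q)\le0$ for all $s\in J$.

Finally, choose one profile $q^e$ for each unordered critical pair $e$, and consider

$$\max_{\theta\in\Theta}\ \sum_{e\ni\theta}\frac{F_0^e(q^e)}{\sqrt{V_e}},\tag{6}$$

where each pair in the sum is oriented with $\theta$ first. Let $K_{\rm st}$ be the infimum of (6) over all profiles, and let $K_{\rm mis}$ be its infimum over admissible profiles. Both are values of convex programs.

## 3 Misspecified Finite Class Analysis

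### 3.1 Preliminary Lemmas

**Lemma 1.** *If $D(z\|\theta)\le\xi$ and $D(z\|\theta')\le\xi$, then the pair is critical and $z=\phi_*$. No $z$ is within divergence $\xi$ of three hypotheses.*

*Proof.* The first claim follows from (1). At $z=\phi_*$, the vectors $\log(\theta/z)$ and $\log(\theta'/z)$, taken modulo constants, are nonzero and point in opposite directions. Three vectors cannot be pairwise opposite. ∎

We may therefore fix disjoint closed neighborhoods $U_e$ of the points $\phi_*^e$, consisting of strictly positive vectors, on which every closest hypothesis belongs to $e$. Since $T=n[D(x\|\theta)-D(x\|\theta')]$, compactness gives a $\rho_0>0$ such that, for each fixed $A$ and all large $n$,

$$D(x\|\theta)\le\xi+\rho_0\ \text{ and }\ T\ge-A\quad\Longrightarrow\quad e=\{\theta,\theta'\}\text{ is critical and }x\in U_e .\tag{7}$$

**Lemma 2.** *Let $W_n\to\phi_*$ with $E_{W_n}\ell=0$, and let $\nu_n$ be $\sqrt{2\pi nV}$ times the law of $T$ under $W_n$. Then $\nu_n\to\mu$ vaguely, and $\sup_u\nu_n([u,u+h))\le h+o(1)$.*

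*Proof.* For $W_n=\phi_*$, the local limit theorems of Gnedenko [16] and Stone [17] state that

$$\nu_n(u+H)=\mu_n(u+H)\,e^{-u^2/(2nV)}+o(1)$$

for every bounded interval $H$, uniformly in $u$.

In general, write $W_n=(1-\rho_n)\phi_*+\rho_nW_n'$, where $\rho_n\to0$, $W'_n\in\Phi$ and $E_{W'_n}\ell=0$. Condition on the positions and values of the samples drawn from $W_n'$. Their fraction exceeds any fixed positive number with exponentially small probability. Their contribution to $T$ has second moment $o(n)$. Apply the displayed formula to the remaining samples and average. ∎

Call a profile *regular* if it is continuous and strictly positive, and equals $q^\circ_t$ for $|t|\ge A$, for some $A$.

**Lemma 3.** *Admissible profiles exist. Moreover, given $s_0\in(0,\frac12)$, $\epsilon>0$ and a profile $q$, there is a regular profile $\tilde q$ whose costs exceed those of $q$ by at most $\epsilon$. If $q$ is admissible, $\tilde q$ can also be chosen with $F_s(\tilde q)<0$ for all $s\in[s_0,1-s_0]$.*

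*Proof.* For $0<s<1$ we have

$$E_{\phi_s}[\theta'/\theta]=e^{\psi(s+1)-\psi(s)}>1,\qquad E_{\phi_s}[\theta/\theta']=e^{\psi(s-1)-\psi(s)}>1 .$$

So there are $v_0,c_0>0$ such that moving $q_t^\circ$ a fraction $v\le v_0$ of the way toward the other hypothesis gives $g_s(t)\le-c_0v$ for all $s\in[s_0,1-s_0]$. Take $s_0$ small and $v=v_0\,1\{|t|\le A\}$ with $A$ large. By (4), this profile is admissible.

Now let $q$ be given. Let $\bar v(t)$ be the $\mu$-average of $\|q-q^\circ\|$ over the block $[jh,(j+1)h)$ containing $t$. By Jensen's inequality, $\int w\bar v^2d\mu<\infty$. In particular, $\bar v\to0$ at infinity. For a large $A\in h\mathbb N$ and $t\notin[-A,A)$, replace $q_t$ by the move just described, with

$$v(t)=\frac{c\,e^h}{c_0}\,\bar v(t)+\frac1{|t|\sqrt{w(t)}} .$$

Since $wv^2$ is integrable at infinity, the costs of the new tails tend to zero as $A\to\infty$.

Suppose $q$ is admissible and $s\in[s_0,1-s_0]$. By (4), the first term of $v$ ensures that no block contributes more to $F_s$ than it did before. The second term lowers $F_s$ strictly when $s\in J$, and makes it $-\infty$ when $s\notin J$.

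Next set $v=0$ for $|t|>A'$. The resulting $F_s$ is continuous in $s$, and it decreases to a negative limit as $A'\to\infty$. By compactness, a single $A'$ makes it negative on all of $[s_0,1-s_0]$. The bound on the costs still holds.

Finally, mix in a small amount of $q^\circ$ to bound the entries below, which is harmless by convexity. Then approximate in $L^1(\mu)$ by a continuous profile with the same lower bound, equal to $q^\circ$ outside a fixed interval. This changes $F_s$ arbitrarily little, uniformly in $s\in[0,1]$. ∎

### 3.2 Min-Max Regret Derivation

**Theorem 1.** *For the problem of Section 2,*

$$R_N^*(\Theta,\Phi)=(K_{\rm mis}+o(1))\,\frac{e^{-n\xi}}{\sqrt{2\pi n}},\qquad C_{c,N}(\Theta)=(K_{\rm st}+o(1))\,\frac{e^{-n\xi}}{\sqrt{2\pi n}},$$

*and $0<K_{\rm st}\le K_{\rm mis}<\infty$.*

*Proof.* Finiteness follows from Lemma 3. Positivity holds because $D(\theta\|q)+D(\theta'\|q)\ge\|\theta-\theta'\|^2/4$ for every $q\in\Phi$.

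**Lower bound.** Suppose that learners $Q_n$ have maximal regret at most $(K+o(1))\varepsilon_n$ along a subsequence. By mixing in the uniform distribution with weight $e^{-2n\xi}$, we may assume that their losses are $O(n)$.

Fix a critical pair and put $q^n_t=E[Q_n(\cdot|Y^n)\mid T=t]$. By sufficiency, this is the same under every $\phi_s$. Along a further subsequence, the vector measures $q^n\nu_n$ converge vaguely to $q\mu$, with $q_t\in\Phi$.

Let $f_s(q_t)$ denote the bracket in (3). Let $\chi$ be continuous and compactly supported, with values in $[0,1]$, and equal to $1$ on $[-A,A]$. Relative entropy of finite measures is jointly weakly lower semicontinuous. Applying this for each letter $y$ to the measures $\chi e^{(s-s_*)t}\nu_n$ and $\chi e^{(s-s_*)t}q^n(y)\nu_n$ gives

$$\int\chi\, e^{(s-s_*)t}f_s(q_t)\,d\mu\le\liminf_n\int\chi\, e^{(s-s_*)t}f_s(q^n_t)\,d\nu_n .\tag{8}$$

For a fixed $\theta$, (7) shows that the events $\{\chi(T_e)>0\}$, $e\ni\theta$, are disjoint outside an event of $\theta$-probability at most $e^{-n(\xi+\rho_0)+o(n)}$. Jensen's inequality therefore yields

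$$R_N(\theta,Q_n)\ge\sum_{e\ni\theta}E_\theta\big[\chi(T_e)\,D(\theta\|q^{n,e}_{T_e})\big]-o(\varepsilon_n).$$

Use (2) and (8), and let $A\to\infty$. The limit profiles have finite costs, and their value in (6) is at most $K$. So far only sources in $\Theta$ were used, so this proves the lower bound for $C_{c,N}(\Theta)$.

Now let $s\in J\setminus\{s_*\}$. Since $D(\phi_s\|\Theta)\le D(\phi_s\|\{\theta,\theta'\})$, Jensen's inequality and (2) give

$$\int e^{(s-s_*)t}f_s(q^n_t)\,d\nu_n\le e^{n\psi(s)}\sqrt V\,(K+o(1))\longrightarrow0 .$$

Also $f_s(q_t^n)\ge-c\|q^n_t-q^\circ_t\|$. Inequality (5) holds with $\nu_n$ in place of $\mu$, with bounded costs. So the negative part of this integral over $|t|\ge A$ tends to zero as $A\to\infty$, uniformly in $n$. Hence (8) gives $F_s(q)\le0$. Fatou's lemma in (4) extends this to $s=s_*$. The limit profiles are therefore admissible, and $K\ge K_{\rm mis}$.

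**Upper bound: the learner.** Choose $s_0$ so that $\psi>-\xi/3$ outside $[s_0,1-s_0]$ for all critical pairs. By Lemma 3, take regular profiles, with a common $A$, whose value in (6) is at most $K_{\rm mis}+\epsilon$ and for which $F_s<0$ on $[s_0,1-s_0]$.

Write $d(x)=D(x\|\Theta)$, and let $\hat\theta$ attain this minimum. The base prediction is $b=q^e_{T_e}$ if $x\in U_e$ for some $e$, and $b=\hat\theta$ otherwise. We correct it twice toward the type:

$$Q'=(1-\eta)b+\eta x,\qquad \eta=\kappa\,\big(d(x)-\xi-n^{-1/2}\big)_+,$$

$$Q=(1-\zeta)Q'+\zeta x,\qquad \zeta=e^{-2n\xi/3}.$$

The constant $\kappa>0$ is small enough that $\eta\le1/2$. All these predictions then have entries bounded away from zero.

It suffices to bound the regret along an arbitrary sequence of sources $p_n$, and we may pass to subsequences freely. Assume that $p_n\to p$ and that one hypothesis $\theta$ attains $D(p_n\|\Theta)$ for all $n$. The regret is $Ef(Q)$, where

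$$f(q)=\sum_yp_n(y)\log\frac{\theta(y)}{q(y)}$$

is bounded and Lipschitz on the predictions used. By Taylor's theorem there is a constant $B$ such that, for $q\in\{b,Q'\}$ and $0\le v\le1/2$,

$$f((1-v)q+vx)\le f(q)-v\,u(q)+Bv^2,\qquad u(q)=\sum_y\frac{p_n(y)x(y)}{q(y)}-1 .\tag{9}$$

The inequality $\log z\le z-1$ gives $u(\hat\theta)\ge d(x)-D(x\|p_n)$. Choosing also $\kappa\le1/(2B)$, we obtain

$$b=\hat\theta\ \text{ and }\ D(x\|p_n)\le\xi\quad\Longrightarrow\quad f(Q')\le f(b)-\tfrac12\,\eta\,(d(x)-\xi).\tag{10}$$

Two further facts will be used. First, $b=\hat\theta$ with probability tending to one. Indeed, $b\ne\hat\theta$ requires $x\in U_e$ and $|T_e|<A$ for some $e$. The first condition has vanishing probability if $p$ has a zero entry. Otherwise the second has vanishing probability, by the central limit theorem.

Second, for $\theta'\neq\theta$ let $\mathcal B_{\theta'}=\{z\in\Phi:nE_z\log(\theta'/\theta)\ge-A\}$, and let $\mathcal B$ be the union of these sets. For $x\notin\mathcal B$ we have $b=\hat\theta=\theta$.

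**Case 1: $d(p)>\xi$.** In probability, $x\to p$, $D(p\|\hat\theta)\to d(p)$ and $\eta\to\eta_0>0$. Convexity gives

$$D\big(p\,\|\,(1-\eta_0)\hat\theta+\eta_0p\big)\le(1-\eta_0)D(p\|\hat\theta).$$

So the regret is at most $-\eta_0d(p)+o(1)$, which is eventually negative.

**Case 2: $p=\theta$.** Fix $\rho>0$. If $D(x\|\theta)\le\xi-\rho$, then by (1) all other hypotheses are at divergence greater than $\xi$, and $Q'=\theta$ for large $n$. Thus $\Pr(Q'\ne\theta)\le e^{-n\xi+o(n)}$. Since $Eu(\theta)=\chi^2(p_n\|\theta)$, inequality (9) gives

$$Ef(Q)\le Ef(Q')-\zeta\,\chi^2(p_n\|\theta)+o(\varepsilon_n).$$

If $\chi^2(p_n\|\theta)\ge n^{-4}$, this is eventually negative.

Otherwise $\|p_n-\theta\|\le n^{-2}$. The likelihood ratio of the two sources on $Y^n$ is then uniformly $1+O(1/n)$, and $f(q)\le D(\theta\|q)+O(n^{-2})1\{q\ne\theta\}$. The event $D(x\|\theta)>\xi+n^{-1/2}$ has probability $o(\varepsilon_n)$. Outside it $Q'=b$, and (7) applies. Consequently,

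$$Ef(Q)\le(1+o(1))\sum_{e\ni\theta}E_\theta\Big[D(\theta\|q^e_{T_e})+O(n^{-2})\,1\{T_e\ge-A\}\Big]+o(\varepsilon_n).$$

By (2) and Lemma 2, this is at most $(K_{\rm mis}+\epsilon+o(1))\varepsilon_n$. This case did not use admissibility, so with unconstrained profiles it also proves the upper bound for $C_{c,N}(\Theta)$.

**Case 3: $0<d(p)\le\xi$.** Now $Q'-\hat\theta\to0$ in probability, so

$$\liminf_n Eu(Q')\ge\min_{\theta'\in\Theta}\chi^2(p\|\theta')>0 .$$

By (9), the regret is eventually negative provided that

$$Ef(Q')\le o(\zeta).\tag{11}$$

Types with $D(x\|p_n)>\xi$ have total probability $o(\zeta)$. By (10), all other types outside $\mathcal B$ satisfy $f(Q')\le0$.

For each $\theta'\ne\theta$, let $z_n$ minimize $D(\cdot\|p_n)$ over $\mathcal B_{\theta'}$. Assume that $z_n\to z_{\theta'}$ and $D(z_n\|p_n)\to I_{\theta'}\in[0,\infty]$. Put $I=\min_{\theta'}I_{\theta'}$. If $I>2\xi/3$, then $\Pr(x\in\mathcal B)=o(\zeta)$ and (11) holds. So assume $I\le2\xi/3$, and note that $\Pr(x\in\mathcal B)\le e^{-nI+o(n)}$.

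Let $\theta'$ attain $I$. Either $z_n=p_n$, or $z_n$ lies on the hyperplane bounding $\mathcal B_{\theta'}$. In both cases $-A\le nE_{z_n}\ell\le0$. Hence $D(z_{\theta'}\|\theta)=D(z_{\theta'}\|\theta')$, and this value is at least $\xi$ by (1). Two possibilities remain.

*(a) Some $\theta'$ attaining $I$ has $D(z_{\theta'}\|\theta)>\xi$.* Then $z_{\theta'}\ne p$, so $I>0$. Fix a small $\lambda>0$. Round $(1-\lambda)z_n+\lambda p_n$ to a type $x_n$, rounding down every entry except one at which $p_n$ is largest. Then

$$D(x_n\|p_n)\le(1-\lambda)I+o(1),\qquad \liminf_n D(x_n\|\theta)>\xi .$$

The first inequality places $x_n$ outside $\mathcal B$. By (10), $f(Q')$ at $x_n$ is below a fixed negative constant. This type has probability at least $e^{-n(1-\lambda)I-o(n)}$, so its contribution outweighs that of all of $\mathcal B$. This proves (11).

*(b) Every $\theta'$ attaining $I$ has $D(z_{\theta'}\|\theta)=\xi$.* Take such a $\theta'$. By Lemma 1, the pair is critical and $z_{\theta'}=\phi_*$. Since $I<\infty$, the vector $p$ is strictly positive.

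Choose $a_n\ge0$ so that $W_n\propto p_ne^{a_n\ell}$ satisfies $E_{W_n}\ell=0$. The minimizer $z_n$ is also an exponential tilt of $p_n$ by $\ell$, with $E_{z_n}\ell\to0$. Hence $W_n\to\phi_*$, $a_n\to a\ge0$, and $p=\phi_s$ with $s=s_*-a$. Moreover,

$$D(z\|p)=D(z\|\phi_*)+aE_z\ell+I\quad(z\in\Phi),\qquad I=\xi+\psi(s).\tag{12}$$

Since $I\le2\xi/3$, we have $s\in[s_0,1-s_0]$.

The divergence from $\theta$ increases strictly along the curve of distributions proportional to $\theta(p/\theta)^r$, $r>0$. Thus $\theta$ and $p$ determine $\phi_*$, and Lemma 1 shows that no second hypothesis attains $I$. Together with (12), this shows that for each $\rho>0$ there is a $c_\rho>0$ with

$$\Pr\big(x\in\mathcal B,\ \|x-\phi_*\|>\rho\big)\le e^{-n(I+c_\rho)}$$

for large $n$. If $\rho$ is small, then outside this event $b=q_T$, where $q$ is the profile of the pair. There, by (10) and the Lipschitz property, every type with $D(x\|p_n)\le\xi$ satisfies

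$$f(Q')\le f(q_T)+O(\rho)\,1\{|T|\le A\}.$$

Put $\tau_n=e^{-nD(W_n\|p_n)}/\sqrt{2\pi nV}=e^{-nI+o(n)}$, and let $\nu_n$ be as in Lemma 2. Changing measure to $W_n$ gives

$$Ef(Q')\le\tau_n\Big[\int e^{-a_nt}f(q_t)\,d\nu_n+O(\rho)+o(1)\Big]+o(\zeta).\tag{13}$$

If $a>0$, the integral tends to $F_s(q)$ by Lemma 2.

If $a=0$, put $m_n=f(\theta')=-E_{p_n}\ell=a_n(V+o(1))$. The function $f(q_t)-m_n1\{t\ge0\}$ is supported in $[-A,A]$ and converges uniformly to $f_{s_*}(q_t)$. The remaining term is zero if $a_n=0$. Otherwise, by Lemma 2,

$$m_n\int_{t\ge0}e^{-a_nt}d\nu_n\le m_n\,\frac{h+o(1)}{1-e^{-a_nh}}=V+o(1).$$

In both cases the integral in (13) has upper limit at most $F_s(q)<0$. Taking $\rho$ small proves (11). Letting $\epsilon\to0$ completes the proof. ∎

The theorem locates the effect of misspecification. A source outside $\Theta$ can make a misleading sample exponentially more likely. It also lets the learner beat every hypothesis, and this gain pays for the errors. The two effects compete only for sources on the middle part of the exponential arc joining a critical pair.

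### 3.3 The Price of Misspecification

We first record a consequence of pointwise minimization in (3). For $\lambda\ge0$, the functional $F_0+F_1+\lambda F_{s_*}$ is minimized by

$$q_t\propto e^{-s_*t}\theta+\lambda\phi_*+e^{(1-s_*)t}\theta'.\tag{14}$$

This is the mixture learner whose prior gives relative weight $\lambda e^{-n\xi}$ to the single source $\phi_*$ outside the class.

**Theorem 2.** *(i) For every $\Theta$ as in Section 2, the ratio $R_N^*(\Theta,\Phi)/C_{c,N}(\Theta)$ has a finite upper limit and a lower limit strictly greater than $1$.*

*(ii) For every $\epsilon>0$ there is an $\omega>0$, independent of the alphabet and of $\Theta$, with the following property. If $\max_y|\ell(y)|\le\omega$ for all critical pairs, then every limit point of the ratio is within $\epsilon$ of $4/\pi$.*

*Proof.* By Theorem 1, every limit point equals $K_{\rm mis}/K_{\rm st}$ for some choice of the measures $\mu$, and is therefore finite.

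We will use the following symmetry. If $\mu$ is invariant under translation by $t_0$, then replacing $q_t$ by $q_{t-t_0}$ multiplies $F_s$ by $e^{(s-s_*)t_0}$. In particular, such a shift preserves admissibility.

(i) By convex separation there is a prior $\pi$ on $\Theta$ such that

$$K_{\rm st}\le\sum_eV_e^{-1/2}\inf_q\big[\pi_\theta F_0^e(q)+\pi_{\theta'}F_1^e(q)\big].$$

If one of the two weights of a pair is zero, shifting shows that its infimum is zero. Since $K_{\rm st}>0$, some critical pair has two positive weights. Its infimum is attained by the Bayes profile $q_t^B\propto\pi_\theta\theta+\pi_{\theta'}e^t\theta'$. Any other profile exceeds the infimum by

$$\int m(t)\,D(q_t^B\|q_t)\,d\mu,\qquad m(t)=\pi_\theta e^{-s_*t}+\pi_{\theta'}e^{(1-s_*)t}.$$

Since $1/m$ is integrable, the argument behind (4) and (5) gives

$$F_{s_*}(q)\ge F_{s_*}(q^B)-c'\Big(\int m\,D(q^B\|q)\,d\mu\Big)^{1/2}.$$

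So if $F_{s_*}(q^B)>0$, every admissible profile pays a fixed positive excess. Since (6) is at least its $\pi$-average, this gives $K_{\rm mis}>K_{\rm st}$.

It remains to prove that $F_{s_*}(q^B)>0$. Put

$$G(t)=\log(\pi_\theta+\pi_{\theta'}e^t),\qquad \Delta(t)=E_{\phi_*}(t+\ell)_+-t_+ .$$

Then $G''$ is a probability density, $\Delta\ge0$, and $\int\Delta\,dt=V/2$. Since $\log(q^B_t/\theta)=G(t+\ell)-G(t)$,

$$F_{s_*}(q^B)=V-\int G''(u)\,k(u)\,du,\qquad k(u)=\int\Delta(t-u)\,d\mu(t).$$

If $\mu$ is Lebesgue measure, then $k\equiv V/2$. In the lattice case, $k$ is nonnegative, continuous and $h$-periodic, with mean $V/2$. It is piecewise linear with at most two kinks per period, because all values of $\ell$ are congruent modulo $h$. Hence $\max k+\min k=V$, and $k<V$ almost everywhere. In both cases $F_{s_*}(q^B)>0$.

(ii) Consider one critical pair and let $\omega\to0$. Any lattice span is at most $2\omega$, so $\mu$ tends to Lebesgue measure. Put $r=e^\ell-1$. For $u\in[0,1]$,

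$$\phi_u/\theta-1=ur+O\big(u(r^2+E_\theta r^2)\big),\qquad \psi''(u)=(1+O(\omega))E_\theta r^2 .$$

Hence $s_*\to1/2$, and $F_s(q^\circ)/V\to1$ uniformly in $s$.

Let $q$ be a mixture of points $\phi_u$, $u\in[0,1]$, with mean index $v$. Then $q/\theta-1$ differs from $vr$ by $O(\omega v\sqrt V)$ in $L^2(\theta)$. Expanding the logarithm gives

$$E_{\phi_s}\log(\theta/q)=V\big[\tfrac12v^2-sv+O(\omega)(v^2+sv)\big].$$

The same formula holds with $\theta',1-v,1-s$ in place of $\theta,v,s$.

Let $\sigma(t)=1/(1+e^{-t})$ and $\gamma\in[0.4,1]$. Consider profiles of this form for which $v(t)\to\sigma(\gamma t)$ locally uniformly, and for which $v(-t)$ and $1-v(t)$ are $O(e^{-0.4t})$ on $t>0$. We use the beta integrals

$$\int e^{-\beta t}\sigma(t)\,dt=\frac{\pi}{\sin\pi\beta},\qquad\int e^{-\beta t}\sigma(t)^2\,dt=\frac{(1-\beta)\pi}{\sin\pi\beta}.$$

Dominated convergence in (3) and (4) then gives

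$$\frac{F_0}V,\ \frac{F_1}V\to\Lambda(\gamma):=\frac12\int e^{-t/2}\sigma(\gamma t)^2dt,\qquad \frac{F_s}V=\Big(1-\frac1{2\gamma}\Big)\frac{\pi\beta}{\sin\pi\beta}+o(1).\tag{15}$$

The second relation is uniform in $s\in J$, with $\beta=|s-s_*|/\gamma$, and its last factor equals $1$ at $\beta=0$. The function $\Lambda$ is continuous, with $\Lambda(1)=\pi/4$ and $\Lambda(1/2)=1$.

We apply (15) three times.

- The profile (14) with $\lambda=0$ has $\gamma=1$. So the unconstrained infimum of $(F_0+F_1)/2$ is $(\pi/4+o(1))V$.
- The profile (14) with $\lambda=2$ has $\gamma=1/2$. So every admissible profile satisfies $F_0+F_1\ge F_0+F_1+2F_{s_*}\ge(2-o(1))V$.
- For fixed $\gamma<1/2$, the profile $(1-\sigma(\gamma t))\theta+\sigma(\gamma t)\theta'$ is admissible once $\omega$ is small. Letting $\gamma\uparrow1/2$ shows that the admissible infimum of $(F_0+F_1)/2$ is $(1+o(1))V$.

Shifts preserve $F_0^{1-s_*}F_1^{s_*}$, and they can set $F_1/F_0$ to any prescribed value within a factor $e^{2\omega}$. Thus, up to factors $1+o(1)$, the attainable upper bounds on $(F_0,F_1)$ form the region $F_0^{1-s_*}F_1^{s_*}\ge\pi V/4$. For admissible profiles they form the region $F_0^{1-s_*}F_1^{s_*}\ge V$. The second region is the first dilated by $4/\pi$. This holds uniformly over the critical pairs, so $K_{\rm mis}/K_{\rm st}\to4/\pi$. ∎

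Part (ii) applies, for example, to increasingly fine grids in any fixed compact region of strictly positive distributions.

## 4 Examples

### 4.1 The Symmetric Bernoulli Pair

**Theorem 3.** *Let $\Theta=\{\mathrm{Ber}(p),\mathrm{Ber}(1-p)\}$ with $0<p<1/2$, and let $\Phi$ contain all Bernoulli sources. Then, with $n=N-1$,*

$$R_N^*(\Theta,\Phi)\sim(1-2p)\sqrt{\frac2{\pi n}}\;\big(4p(1-p)\big)^{n/2}.$$

*Proof.* Put $l=\log\frac{1-p}p$. Then $\ell=\pm l$, $h=2l$, $V=l^2$, $s_*=1/2$ and $e^{-\xi}=2\sqrt{p(1-p)}$. Since $\phi_*=(\theta+\theta')/2$, the profile (14) with $\lambda=2$ is

$$q_t=\frac{\theta+e^{t/2}\theta'}{1+e^{t/2}}.$$

With $G(t)=\log(1+e^{t/2})$, we have $\log(q_t/\theta)=G(t+2\ell)-G(t)$. The measure $\mu$ is invariant under translation by $2\ell$. Hence, for $0<s<1/2$,

$$F_s(q)=\big(1-e^{\psi(1-s)-\psi(s)}\big)\int e^{(s-1/2)t}G(t)\,d\mu=0 .$$

By symmetry and continuity, $F_s(q)=0$ on all of $J$. So $q$ is admissible.

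Next put $H(t)=e^{-t/2}G(t)$, which tends to $1$ at $-\infty$ and to $0$ at $+\infty$. Telescoping gives

$$F_0(q)=E_{\theta'}\int\big[H(t)-H(t+2\ell)\big]d\mu=2E_{\theta'}\ell=2l(1-2p).$$

The cost $F_1(q)$ has the same value. Since $q$ minimizes $F_0+F_1+2F_{1/2}$ and $F_{1/2}(q)=0$, no admissible profile has a smaller maximal cost. Thus $K_{\rm mis}=2(1-2p)$ for either parity of $n$. ∎

The optimal profile weights each hypothesis by the square root of its likelihood, for every $p$.

As an illustration, take $\Theta=\{1/4,3/4\}$, the endpoints of the interval studied numerically in [3]. Then $R_N^*\sim(3/4)^{n/2}/\sqrt{2\pi n}$. Summing the series for the Bayes profile numerically gives $K_{\rm st}\approx0.766$ for both parities. The price is about $1.305$, compared with $4/\pi\approx1.273$.

### 4.2 Mixtures of the Hypotheses

The learners of [7], [8], [9] predict within the convex hull of $\Theta$. This restriction can destroy the exponential rate, even for a fixed class.

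**Proposition 1.** *Let $\Theta=\{\theta,\theta'\}$, and suppose that $\theta(y_0)=\theta'(y_0)$ for some letter $y_0$. Every learner with values in the convex hull of $\Theta$ has maximal regret at least $\|\theta-\theta'\|^2/(8eN)$.*

*Proof.* Let $q$ be the prediction made after the constant sample $(y_0,\dots,y_0)$. Under the source $(1-1/N)\delta_{y_0}+\theta/N$, this sample has probability at least $1/e$. Since $Q(y_0|Y^n)=\theta(y_0)$ always, the regret is at least $\frac1NE\,D(\theta\|Q)\ge D(\theta\|q)/(eN)$. The same holds with $\theta'$ in place of $\theta$. Pinsker's inequality completes the proof. ∎

## 5 Finite Class Learning Extensions

### 5.1 Combined Batch and Online Learning

Let $R_{n,L}^*$ be the min-max regret per test sample with $n$ training samples and $L$ test samples, as defined in [3].

**Corollary 1.** *Uniformly in $L\ge1$, we have $L\,R^*_{n,L}(\Theta,\Phi)\asymp n^{-1/2}e^{-n\xi}$.*

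*Proof.* The chain rule gives

$$C_{c,n+1}(\Theta)\le L\,R^*_{n,L}(\Theta,\Phi)\le\sum_{j=1}^LR^*_{n+j}(\Theta,\Phi).$$

By Theorem 1, the last sum is bounded by a constant times a geometric series with first term $\varepsilon_n$. ∎

### 5.2 Supervised Batch Learning

**Corollary 2.** *Let the features be i.i.d. with a known positive distribution on a finite set. Let $\Theta$ be a finite class of at least two strictly positive channels to a finite label set, and let $\Phi$ contain all channels. Then the misspecified and stochastic min-max regrets are both of order $n^{-1/2}e^{-n\xi}$, where $\xi$ is computed from the joint laws of feature and label.*

*Proof.* The regret of a joint predictor equals the regret of its conditional part plus the divergence between the true and predicted feature distributions. Hence the supervised misspecified regret is at most the joint one. In the stochastic setting the two are equal, since a joint predictor may use the known feature distribution. Apply Theorem 1 to the joint laws. ∎

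### 5.3 General Alphabets

**Theorem 4.** *Let $\Theta$ be a finite class of at least two distinct positive densities on an arbitrary measure space, with bounded log-likelihood ratios. Let $\Phi$ contain all densities, and define the regret as $\max_\theta E\log[\theta(Y_N)/Q(Y_N|Y^n)]$. Then $R_N^*(\Theta,\Phi)=e^{-n\xi+o(n)}$.*

*Proof.* The regrets at $\theta$ and $\theta'$ sum to at least

$$\tfrac14\|\theta-\theta'\|^2\int\min(\theta^{\otimes n},\theta'^{\otimes n}).$$

By Chernoff's theorem [5], the integral is $e^{-n\xi+o(n)}$ for a critical pair. This proves the lower bound.

For the upper bound, fix a small $\rho>0$ and put $\xi'=\xi-3\rho$. Take a finite partition into non-null cells, on each of which every $\ell$ varies by at most $\rho$, ignoring null sets. Bars denote the quantized objects. Since $|\bar\ell-\ell|\le\rho$, every quantized Chernoff information is at least $\xi-\rho$.

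Let $\tilde\theta$ be the maximum likelihood hypothesis for the unquantized sample. Let $b$ be its vector of cell probabilities, and let $x$ be the quantized type. Predict the cell as in Theorem 1, with

$$\eta=\kappa\,(D(x\|b)-\xi')_+,\qquad \zeta=e^{-2n\xi'/3}.$$

Within the cell, predict according to $\tilde\theta$. For sources $p_n$ with best hypothesis $\theta$, the regret is the expectation of the bounded quantity

$$E_{p_n}\log(\theta/\tilde\theta)+f(Q)-f(b),$$

where $f$ is defined from $\bar p_n$ and $\bar\theta$. Assume that $\bar p_n\to\bar p$.

Let $\mathcal B$ be the union over $\theta'\ne\theta$ of the sets $\{z:E_z\bar\ell\ge-\rho\}$. For $x\notin\mathcal B$ we have $\tilde\theta=\theta$. On $\mathcal B$, identity (1) gives $D(z\|\bar\theta)\ge\xi-2\rho>\xi'$. We now follow the cases of Theorem 1 with $\xi'$ in place of $\xi$.

- If $\bar p=\bar\theta$, then $\tilde\theta=\theta$ and $\eta=0$ outside an event of probability at most $e^{-n\xi'+o(n)}$. Since $Eu(\bar\theta)\ge0$, inequality (9) bounds the regret by $e^{-n\xi'+o(n)}$.
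- If $0<D(\bar p\|\bar\theta)\le\xi'$, the argument of Case 3 makes the regret eventually negative. Possibility (b) cannot occur, because every point of $\mathcal B$ has divergence greater than $\xi'$ from $\bar\theta$.
- If $D(\bar p\|\bar\theta)>\xi'$, the law of large numbers gives $E_{p_n}\log(\theta/\tilde\theta)\to0$ in probability. So, with probability tending to one, either $\tilde\theta=\theta$ or $|D(\bar p\|b)-D(\bar p\|\bar\theta)|\le\rho+o(1)$. By (1), $D(\bar p\|b)-\xi'$ is bounded away from zero in both cases. The convexity argument of Case 1 then makes the regret eventually negative.

Letting $\rho\to0$ completes the proof. ∎

## 6 Conclusions and Future Research Directions

For a fixed finite class on a finite alphabet, misspecification changes neither the exponent nor the polynomial factor of the min-max batch regret. It always changes the constant, by a factor that approaches $4/\pi$ for close hypotheses. Attaining this rate can require predictions outside the convex hull of the class.

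Three questions remain open here. Our constants are not uniform in $\Theta$, and the transition from the rate $\log|\Theta|/N$ to the exponential regime is not described. Theorem 4 does not cover unbounded likelihood ratios, such as those of Gaussian hypotheses. In the supervised setting we have found the order of the regret, but not its constant.
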